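# Gate-Size Optimization Under Coupling-Noise and Timing Constraints: Tight Approximation Bounds for Two Classes of Noise Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sinha and Zhou proved that gate sizing under monotone coupling-noise constraints is solved optimally by a least fixpoint. That guarantee does not extend to explicit timing constraints. This paper treats the joint problem in the Elmore delay model and, for two classes of noise models, determines how closely a polynomial-time algorithm can meet the constraints without exceeding the optimal cost. Let $\Lambda$ bound the ratio of each gate's largest size to its smallest, and let $d$ bound the number of resizable gates on a path. For finite libraries and any monotone noise model, we meet all noise bounds and meet the deadline within the factor $d\Lambda/(d+\Lambda-1)$. For $d\ge2$, every smaller factor is NP-hard. For continuous sizes, we consider noise functions that are quasiconvex in the driver resistances and change at most proportionally with them. Delay factor $\alpha$ and noise factor $\beta$ are then attainable, to any numerical accuracy, if $\alpha^{k-1}\beta\ge K_k(\Lambda)$ for all $k\ge2$, where the $K_k$ are classical power-mean ratios. Every other pair is NP-hard. In particular, the best delay factor with unrelaxed noise bounds is $(1+\sqrt\Lambda)^2/(4\sqrt\Lambda)$, whatever the size and depth of the circuit.**

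***Index Terms*—Approximation algorithms, convex relaxation, coupling noise, fixpoint, gate sizing, hardness of approximation.**

## I. Introduction

A larger driver protects its own net from coupling noise. It also injects more noise into neighboring nets and slows the gates that feed it. Sizing must reconcile these effects at small cost in area or power.

Each kind of constraint is well understood alone. Continuous sizing under Elmore timing constraints is a geometric program [1], for which Chen *et al.* [2] and Daboul *et al.* [3] give methods with proved guarantees. Discrete sizing for timing is strongly NP-hard [4]. Under noise constraints, Sinha and Zhou [5], extending their work with Chu [6], show that a feasible instance with a monotone noise model has a componentwise least solution. For finite libraries, they reach it by a fixpoint iteration [5, Theorem 4 and its corollaries].

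Less is known when both kinds are present. The sizers of [7]–[9] do not guarantee a global optimum. Jiang *et al.* [10] obtain a convex problem by measuring crosstalk through coupling capacitance instead of driver-dependent noise. Hanchate and Ranganathan [11] compute equilibria of a sizing game. In [5], timing is either budgeted in advance, which can exclude good solutions, or handled by Lagrangian relaxation. Optimality is asserted for the latter only under an ordering hypothesis on the unknown optimum [5, Lemma 3], and no running-time bound is given. We know of no earlier approximation threshold for the joint problem.

This paper gives two such thresholds. In both, the cost is compared with the true optimum of the joint problem, and no timing budgets are needed.

1) *Finite libraries and monotone noise.* We extend the least-fixpoint theorem to timing constraints, under the same hypothesis on the noise. The output has no noise violation, is componentwise at most every feasible solution, and meets the deadline within the factor $d\Lambda/(d+\Lambda-1)$ (Theorem 1). For $d\ge2$, this factor is optimal unless P = NP (Theorem 2).

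2) *Continuous sizes and resistance-convex noise.* This class, defined in Section IV, contains several standard metrics when each victim has one coupling point. We determine the entire tradeoff between delay and noise that is attainable in polynomial time, up to numerical accuracy and assuming P ≠ NP (Theorems 3 and 4). For example, if sizes range over a factor of four, the noise bounds can be met with 12.5% excess delay, and every smaller excess is NP-hard.

Several ingredients come from earlier work. Power transformations with linear interpolation are standard in signomial optimization [12]. The first term of our relaxation corresponds to the underestimator of a quotient due to Zamora and Grossmann [13]. The constants $K_k$ are Specht's bounds on ratios of power means [14]. The proof of Theorem 2 uses short lists of partial assignments, as do Barto and Kozik [15], and Theorem 4 starts from a coloring theorem of Guruswami and Lee [16]. The contributions here are the sizing and rounding rules and the reductions that match their guarantees.

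Section II states the problem. Section III treats monotone noise. Sections IV and V give the algorithm and the lower bound for resistance-convex noise. Section VI evaluates the bounds, and Section VII concludes.

## II. Problem Formulation

### A. Circuit Modeling

A circuit is a directed acyclic graph on a set $G$ of $n$ gates. Gate $i$ has a size $s(i)$ in a set $L_i$ with minimum $l(i)>0$ and maximum $u(i)$. In the *library case*, each $L_i$ is an explicit finite list. In the *continuous case*, $L_i=[l(i),u(i)]$. A vector $S=[s(i):i\in G]$ is *admissible* if $s(i)\in L_i$ for all $i$. Vectors are compared componentwise, and all input data are rational.

A gate is *resizable* if $l(i)<u(i)$ and *fixed* otherwise. Input drivers are fixed gates. Throughout, $\Lambda>1$ is an upper bound on all ratios $u(i)/l(i)$, and $d\ge1$ is an upper bound on the number of resizable gates on a path. We call $x_i=1/s(i)$ the *resistance* of gate $i$, and pass freely between $S$ and $x$.

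The Elmore delay of gate $i$ together with its net is

$$D_i(S)=\tau_i+\frac{\gamma_i}{s(i)}+\sum_{j\in\mathrm{out}(i)}\Big(c_{ij}\frac{s(j)}{s(i)}+e_{ij}s(j)\Big),\tag{1}$$

where all coefficients are nonnegative. This covers the switch-level gates and π-type nets of [5]. The circuit delay $T(S)$ is the largest sum of the $D_i(S)$ along an input-to-output path.

The noise on the net of gate $i$ is a function $N_i(S)\ge0$ that can be evaluated in polynomial time. The model is *monotone* if $N_i$ is nonincreasing in $s(i)$ and nondecreasing in every other size. This is the hypothesis of [5].

### B. Problem Definition

Given weights $w_i\ge0$, a deadline $A_0>0$, and noise bounds $U_i>0$, the joint problem is

$$\begin{aligned}\min\quad&W(S)=\sum_{i\in G}w_is(i)\\ \text{s.t.}\quad&T(S)\le A_0,\qquad N_i(S)\le U_i\quad\forall i\in G,\qquad S\text{ admissible}.\end{aligned}\tag{2}$$

Its optimal value is denoted by OPT, with $\mathrm{OPT}=\infty$ if it is infeasible.

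*Definition 1:* Let $\alpha,\beta\ge1$. An *$(\alpha,\beta)$-solution* is an admissible vector $S$ such that

$$T(S)\le\alpha A_0,\qquad N_i(S)\le\beta U_i\quad\forall i,\qquad W(S)\le\mathrm{OPT}.\tag{3}$$

The problem $\mathrm{Gap}(\alpha,\beta)$ is to distinguish feasible instances of (2) from instances in which no admissible vector satisfies the first two conditions of (3).

An algorithm that finds an $(\alpha,\beta)$-solution of every feasible instance decides $\mathrm{Gap}(\alpha,\beta)$. The gap problem ignores $W$, so our lower bounds also apply to algorithms that may use arbitrary cost.

## III. Gate-Size Optimization Under Monotone Noise

### A. Iterative Sizing Algorithm

Define

$$\rho=\rho(d,\Lambda)=\frac{d\Lambda}{d+\Lambda-1}.$$

The iteration of [5] enlarges a gate only when a noise violation forces it. We show that a path slower than $\rho A_0$ also forces the enlargement of an identifiable gate. Fig. 1 uses both rules.

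- Algorithm: Sizing by forced enlargements
- **Input:** A library instance with monotone noise
- **Output:** A gate-size vector, or a report of infeasibility
- begin
  1) set $s(i)=l(i)$ for all $i$
  2) if some gate has $N_i(S)>U_i$, select it and go to step 5
  3) if $T(S)\le\rho A_0$, return $S$
  4) on a longest path, select a resizable gate $i$ of largest delay; if there is none, report infeasibility
  5) if $s(i)=u(i)$, report infeasibility
  6) raise $s(i)$ to the next size in $L_i$ and go to step 2
- end

Fig. 1. Algorithm for monotone noise models.

*Lemma 1:* Let $S^*$ be feasible for (2), and suppose that $S\le S^*$ at step 2. Then the algorithm either returns $S$ or selects a gate $i$ with $s(i)<s^*(i)$.

*Proof:* Suppose $i$ is selected in step 2. If $s(i)=s^*(i)$, monotonicity gives $N_i(S^*)\ge N_i(S)>U_i$, a contradiction.

Suppose step 4 is reached. By (1), every gate $h$ satisfies $D_h(S^*)\ge D_h(S)/\Lambda$. If $s(h)=s^*(h)$, it satisfies $D_h(S^*)\ge D_h(S)$.

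Let $F$ and $R$ be the total delays under $S$ of the fixed and the resizable gates on the chosen path, so that $F+R>\rho A_0$. Since $F\le T(S^*)\le A_0$, the path has a resizable gate. The selected gate satisfies $D_i(S)\ge R/d$. If $s(i)=s^*(i)$, then

$$A_0\ge F+D_i(S)+\frac{R-D_i(S)}{\Lambda}\ge F+R\Big(\frac1d+\frac{d-1}{d\Lambda}\Big)\ge\frac{F+R}{\rho}>A_0,$$

again a contradiction. ■

*Theorem 1:* In the library case with monotone noise, the algorithm of Fig. 1 stops after at most $\sum_i(|L_i|-1)$ enlargements. It either correctly reports that (2) is infeasible, or returns an admissible $S$ such that

1) $N_i(S)\le U_i$ for all $i$;
2) $T(S)\le\rho(d,\Lambda)A_0$;
3) $S\le S^*$ for every feasible solution $S^*$ of (2).

In particular, $S$ is a $(\rho,1)$-solution and is found in polynomial time.

*Proof:* Sizes only increase, which bounds the number of passes. Each pass needs at most $n$ noise evaluations and one longest-path computation.

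Let $S^*$ be feasible. Initially $S\le S^*$. By Lemma 1, each enlargement preserves this inequality, and infeasibility is never reported. Properties 1 and 2 are the conditions for returning. ■

*Corollary 1.1:* For every nondecreasing cost function simultaneously, the returned vector costs no more than any feasible solution of (2). Without a deadline, it is the least admissible vector that meets the noise bounds.

The second statement is the least-fixpoint guarantee of [5].

### B. Optimality of the Delay Factor

*Theorem 2:* Fix an integer $d\ge2$, a rational $\Lambda>1$, and numbers $1\le\alpha<\rho(d,\Lambda)$ and $\beta\ge1$. Then $\mathrm{Gap}(\alpha,\beta)$ is NP-hard for monotone noise, even if $L_i\subseteq\{1,\Lambda\}$ for every gate.

*Proof:* We reduce from 3-SAT, first for $\beta=1$. Call a gate *small* if its size is 1 and *large* otherwise. Write $x(g)$ for the resistance of a gate $g$.

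*Construction.* For each partial assignment $\sigma$ to at most $3(d-1)$ variables, create a gate $g_\sigma$ of zero delay on a path of its own. Fix the gate of the empty assignment small. Fix $g_\sigma$ large whenever $\sigma$ falsifies a clause.

For each set of $d$ distinct assignments with a common domain, create a separate path of $d$ new resizable gates, one *copy* of each assignment. A copy $g$ has delay $x(g)$ and zero noise. Set $A_0=1+(d-1)/\Lambda$, so that $\rho A_0=d$.

The noise bounds are 1. The noise of $g_\sigma$ is the maximum of the ratios

$$\frac{x(g_\sigma)}{x(g)}\qquad\text{and}\qquad\frac{x(g_\sigma)+1/\Lambda}{x(g_{\sigma0})+x(g_{\sigma1})}.$$

Here $g$ ranges over the copies of $\sigma$ and the gates of its proper restrictions. The pair $\sigma0,\sigma1$ ranges over the two extensions of $\sigma$ to one further variable, when these have gates.

The model is monotone, and the instance has polynomial size. If $g_\sigma$ is large, its noise bound always holds. If it is small, the bound says exactly that its copies and restrictions are small and that each pair of extensions has a small member.

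*Completeness.* Given a satisfying assignment, make the gates and copies of its restrictions small, and make all other gates large. The noise bounds hold. Each path of copies has at most one small gate, so $T\le A_0$.

*Soundness.* Suppose the noise bounds hold and $T<d$. For a set $X$ of at most $3(d-1)$ variables, let $\mathcal F_X$ consist of the assignments to $X$ whose gates are small. The noise bounds imply that restriction maps $\mathcal F_Y$ onto $\mathcal F_X$ whenever $X\subseteq Y$. No path consists of $d$ small copies, so $1\le|\mathcal F_X|\le d-1$.

Start with $X=\emptyset$. While some set $Y$ of at most three variables satisfies $|\mathcal F_{X\cup Y}|>|\mathcal F_X|$, replace $X$ by $X\cup Y$. This happens at most $d-2$ times, so every set considered has at most $3(d-1)$ variables. At the end, the restriction map $\mathcal F_{X\cup Y}\to\mathcal F_X$ is a bijection whenever $|Y|\le3$.

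Fix $\sigma\in\mathcal F_X$. Give each variable $v$ its value in the unique extension of $\sigma$ in $\mathcal F_{X\cup\{v\}}$. For a clause with variable set $Y$, the extension of $\sigma$ in $\mathcal F_{X\cup Y}$ agrees with these values, by uniqueness. Its gate is small, so it satisfies the clause. The formula is therefore satisfiable.

For $\beta>1$, replace each noise function by the function that equals 1 where the original is at most 1 and equals $\beta+1$ elsewhere. This preserves monotonicity, and the same argument applies. ■

## IV. Gate-Size Optimization Under Resistance-Convex Noise

The factor $\rho$ approaches $\Lambda$ in deep circuits. Continuous sizes and more structured noise permit a much smaller factor. The difficulty is that the noise constraints considered next are convex in the resistances, whereas the delay is convex in their logarithms.

### A. Noise Modeling

*Definition 2:* A noise function $N$ on positive resistance vectors is *resistance-convex* if all its sublevel sets are convex and, for every $t\ge1$,

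$$x/t\le x'\le x\quad\Longrightarrow\quad N(x)/t\le N(x')\le tN(x).\tag{4}$$

Monotonicity is not required. For running-time statements, we assume a polynomial-time weak separation routine [17] for the sublevel sets. For the formulas below, gradients supply one.

*Lemma 2:* Let $H_0,\dots,H_r$ be nonzero affine functions of $x$ with nonnegative coefficients, and let $\kappa_j\ge0$. Let $\varphi$ be positive, convex, and nonincreasing on $(0,\infty)$, with $z\varphi(z)$ nondecreasing. Then

$$N=\sum_{j=1}^r\kappa_j\,\varphi(H_j/H_0)$$

is resistance-convex. So is the maximum of finitely many resistance-convex functions.

*Proof:* The inequality $N\le U$ is equivalent to $\sum_j\kappa_jH_0\varphi(H_j/H_0)\le UH_0$. The left side is a sum of perspectives of convex functions, and the right side is affine. Hence the sublevel sets are convex.

If $x/t\le x'\le x$, each ratio $H_j/H_0$ changes by a factor in $[1/t,t]$. The two monotonicity conditions on $\varphi$ give the same bound for $\varphi(H_j/H_0)$, which proves (4). Both properties are preserved by maxima. ■

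In the 2π model of Cong *et al.* [18], one aggressor contributes $(t_x/t_r)(1-e^{-t_r/t_v})$. Here $t_x$ is the coupling capacitance times the victim's upstream resistance, $t_v$ is the victim's time constant, and $t_r$ is the aggressor's transition time. Take these three quantities to be affine in the driver resistances, with nonnegative coefficients. Lemma 2 then covers the following cases.

1) Sums of the Vittal-type metric $t_x/(t_v+t_r/2)$ [19], or of Devgan's metric $t_x/t_r$ [20], when the coupling on each victim is lumped at one point. The quantities $t_x$ are then proportional to one another, and $\varphi(z)=1/z$.
2) Sums of the full 2π expression when the victim's wire resistance is neglected. Each $t_x$ is then proportional to $t_v$, and $\varphi(z)=(1-e^{-z})/z=\int_0^1e^{-zt}\,dt$.
3) The worst of these sums over a list of aggressor sets that may switch together.

We do not claim resistance-convexity for the 2π model with arbitrary wire resistances.

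### B. Power Means

For $0<a\le b$, $\theta\in[0,1]$, and integers $k\ge1$, put

$$M_k(a,b;\theta)=\big((1-\theta)a^{1/k}+\theta b^{1/k}\big)^k,\qquad M_\infty(a,b;\theta)=a^{1-\theta}b^\theta.$$

Each mean increases from $a$ to $b$ with $\theta$. By the power-mean inequality, $M_k$ decreases to $M_\infty$ as $k$ grows. For $1\le k\le\infty$, define

$$K_k=K_k(\Lambda)=\max_{0\le\theta\le1}\frac{M_1(1,\Lambda;\theta)}{M_k(1,\Lambda;\theta)}.$$

Thus $K_1=1$, and $K_k$ increases to $K_\infty$. For $k=2$ and $k=\infty$, differentiation places the maximum at $\theta=1/(1+\sqrt\Lambda)$ and $\theta=1/\ln\Lambda-1/(\Lambda-1)$, respectively. This gives

$$K_2=\frac{(1+\sqrt\Lambda)^2}{4\sqrt\Lambda},\qquad K_\infty=\frac{(\Lambda-1)\Lambda^{1/(\Lambda-1)}}{e\ln\Lambda}.\tag{5}$$

*Lemma 3:* If $b\le\Lambda a$, then $M_1(a,b;\theta)\le K_kM_k(a,b;\theta)$ for all $k\le\infty$. Moreover, $K_k\le K_2^{k-1}$ for finite $k$.

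*Proof:* For finite $k$, put $\lambda=(b/a)^{1/k}$. Then $M_1/M_k=(1-\theta+\theta\lambda^k)/(1-\theta+\theta\lambda)^k$. Its derivative in $\lambda$ has the sign of $\theta(1-\theta)(\lambda^{k-1}-1)\ge0$. So the ratio is largest when $b/a=\Lambda$. The case $k=\infty$ follows by taking limits.

For the second claim, let $Z$ equal $\Lambda^{1/k}$ with probability $\theta$ and 1 otherwise. For $1\le j<k$, the first claim and the Cauchy–Schwarz inequality give

$$\mathbb E Z^{j+1}\le K_2\big(\mathbb E Z^{(j+1)/2}\big)^2\le K_2\,\mathbb EZ^j\,\mathbb EZ.$$

By induction, $\mathbb EZ^k\le K_2^{k-1}(\mathbb EZ)^k$. ■

The tradeoff between delay and noise will be governed by the condition

$$\alpha^{k-1}\beta\ge K_k(\Lambda)\qquad\text{for all integers }k\ge2.\tag{6}$$

### C. Convex Relaxation

Assume (6). Let $J$ be the least positive integer with $\alpha^J\beta\ge K_\infty$. It clearly exists if $\alpha>1$. If $\alpha=1$, then (6) gives $\beta\ge K_\infty$, so $J=1$.

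Let $I=\{1,\dots,J,\infty\}$. Define successors by $k^+=k+1$ for $k<J$ and $J^+=\infty^+=\infty$. Define weights $\omega_k=\alpha^{k-1}$ for $k\le J$ and $\omega_\infty=\alpha^J$. For all $k\in I$,

$$\omega_k\ge\omega_1=1,\qquad\omega_{k^+}\le\alpha\omega_k,\qquad\beta\omega_k\ge K_k.\tag{7}$$

The relaxation gives every gate one resistance for each index in $I$. Its variables range over the polytope

$$\Theta=\{\theta:\ 0\le\theta_{i,1}\le\theta_{i,k}\le1\quad\forall i\in G,\ k\in I\}.$$

With $a_i=1/u(i)$ and $b_i=1/l(i)$, define

$$x_{i,k}=M_k(a_i,b_i;\theta_{i,k}),\qquad\tilde s_i=\max_{k\in I}\frac1{x_{i,k}},\qquad\tilde r_{ij}=\max_{k\in I}\frac{x_{i,k^+}}{x_{j,k}},$$

$$\tilde D_i=\tau_i+\gamma_ix_{i,1}+\sum_{j\in\mathrm{out}(i)}\big(c_{ij}\tilde r_{ij}+e_{ij}\tilde s_j\big).$$

Let $\tilde T(\theta)$ be the longest-path delay under the $\tilde D_i$, and let $x^{(1)}=[x_{i,1}:i\in G]$. The relaxed problem is

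$$\begin{aligned}\min\quad&\tilde W(\theta)=\sum_{i\in G}w_i\tilde s_i\\ \text{s.t.}\quad&\tilde T(\theta)\le A_0,\qquad N_i(x^{(1)})\le U_i\quad\forall i\in G,\qquad\theta\in\Theta.\end{aligned}\tag{8}$$

*Lemma 4:* For resistance-convex noise, (8) has a convex objective and a convex feasible set. Its value is at most OPT.

*Proof:* Each $\ln x_{i,k}$ is concave in $\theta$, and $\ln x_{i,\infty}$ is affine. Hence $1/x_{i,k}$ and $x_{i,\infty}/x_{j,k}$ are log-convex, and therefore convex.

For $k<J$, the ratio $x_{i,k+1}/x_{j,k}$ has the form $y^{k+1}/z^k$, where $y$ and $z$ are positive affine functions of $\theta$. It is convex because it is the perspective of $y^{k+1}$. Sums and maxima now show that $\tilde W$ and $\tilde T$ are convex. The vector $x^{(1)}$ is affine in $\theta$, so the noise constraints define convex sets.

Let $x^*$ be the resistance vector of a feasible solution of (2). Choose $\theta_{i,k}$ so that $x_{i,k}=x_i^*$ for every $k$, taking $\theta_{i,k}=0$ for fixed gates. Since $M_k\le M_1$, we have $\theta_{i,k}\ge\theta_{i,1}$, so $\theta\in\Theta$. At this point, the relaxed cost, delay, and noise equal those of $x^*$. ■

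### D. Rounding and the Sizing Algorithm

The resistances of each gate are combined by the rule

$$\hat x_i=\min_{k\in I}\ \omega_kx_{i,k},\qquad\hat s(i)=1/\hat x_i.\tag{9}$$

*Lemma 5:* In the continuous case with resistance-convex noise, every $\theta\in\Theta$ yields an admissible vector $\hat S$ with

$$W(\hat S)\le\tilde W(\theta),\qquad T(\hat S)\le\alpha\tilde T(\theta),\qquad N_i(\hat x)\le\beta N_i(x^{(1)})\quad\forall i.$$

*Proof:* By (7), $a_i\le\min_kx_{i,k}\le\hat x_i\le x_{i,1}\le b_i$. So $\hat S$ is admissible and $\hat s(i)\le\tilde s_i$. This proves the cost bound.

Consider an edge $(i,j)$, and let $k$ attain the minimum in (9) for gate $j$. Using the index $k^+$ for gate $i$ gives

$$\frac{\hat s(j)}{\hat s(i)}=\frac{\hat x_i}{\hat x_j}\le\frac{\omega_{k^+}x_{i,k^+}}{\omega_kx_{j,k}}\le\alpha\tilde r_{ij}.$$

A term-by-term comparison shows that $D_i(\hat S)\le\alpha\tilde D_i$. This proves the delay bound.

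Finally, (7), the inequality $\theta_{i,k}\ge\theta_{i,1}$, and Lemma 3 give, for every $k\in I$,

$$\beta\omega_kx_{i,k}\ge K_kM_k(a_i,b_i;\theta_{i,1})\ge x_{i,1}.$$

Thus $x^{(1)}/\beta\le\hat x\le x^{(1)}$, and (4) proves the noise bound. ■

- Algorithm: Sizing by power-mean relaxation
- **Input:** A continuous instance with resistance-convex noise, and factors satisfying (6)
- **Output:** A gate-size vector, or a report of infeasibility
- begin
  1) compute $I$ and the weights $\omega_k$
  2) solve (8); if it is infeasible, report infeasibility
  3) return the vector $\hat S$ given by (9)
- end

Fig. 2. Algorithm for resistance-convex noise models.

*Theorem 3:* Fix a rational $\Lambda>1$, an algebraic $\alpha\ge1$, and a real $\beta\ge1$ that satisfy (6). Consider the continuous case with resistance-convex noise.

1) If (8) is solved exactly, the algorithm of Fig. 2 returns an $(\alpha,\beta)$-solution or correctly reports infeasibility.
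2) For any $\delta\in(0,1)$, the same guarantee, with the three right-hand sides of (3) multiplied by $1+\delta$, is obtained in time polynomial in the input size and $\log(1/\delta)$.

*Proof:* Part 1 follows from Lemmas 4 and 5.

For part 2, note that $0\le\partial\ln x_{i,k}/\partial\theta_{i,k}\le\Lambda$. Indeed, the derivative is at most $k(\Lambda^{1/k}-1)\le\Lambda-1$ for finite $k$, and at most $\ln\Lambda$ for $k=\infty$. Changing each coordinate of $\theta$ by at most $\varepsilon$ within $\Theta$ therefore changes $\tilde W$ and $\tilde T$ by at most a factor $e^{2\Lambda\varepsilon}$. The same holds for the noise, by applying (4) twice through the componentwise minimum of the two resistance vectors.

Suppose (2) is feasible. Let $\theta^*$ solve (8), and put $\varepsilon=\delta/(16\Lambda)$. Every point of $(1-\varepsilon)\theta^*+\varepsilon\Theta$ lies in $\Theta$, and is feasible and optimal for (8) up to the factor $1+\delta/4$. This set contains a ball of radius $\varepsilon/6$, because $\Theta$ contains the ball of radius $1/6$ about the point with $\theta_{i,1}=1/3$ and all other coordinates $2/3$.

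A longest-path computation provides a subgradient of $\tilde T$, and the noise constraints have separation routines. The objective lies between $\sum_iw_il(i)$ and $\Lambda$ times that value. The ellipsoid method [17], with bisection on the objective, thus finds in the stated time a point of $\Theta$ that is feasible and optimal up to a factor $1+O(\delta)$. If it finds no nearly feasible point, then (2) is infeasible.

Apply Lemma 5 to the point found, and round the sizes to rationals within their intervals with relative error at most $\delta$. By (1) and (4), this costs another factor $1+O(\delta)$. Rescaling $\delta$ completes the proof. ■

*Corollary 3.1:* Theorem 3 applies to the pairs $(\alpha,\beta)=(K_2,1)$ and $(\alpha,\beta)=(1,K_\infty)$.

*Proof:* The first pair satisfies (6) by Lemma 3. The second does so because $K_k\le K_\infty$. ■

*Corollary 3.2:* Consider libraries in which consecutive sizes differ by a factor at most $\nu$, with resistance-convex noise. For $\alpha,\beta$ as in Theorem 3, a $(\nu\alpha,\nu\beta)$-solution of a feasible instance can be found in polynomial time, up to the accuracy $1+\delta$.

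*Proof:* Replace the lists by intervals, which cannot increase OPT. Apply Theorem 3 and round each size down to its list. The cost does not increase. By (1) and (4), delay and noise increase by at most the factor $\nu$. ■

## V. Optimality of the Tradeoff

### A. Statement

*Theorem 4:* Fix $\Lambda>1$ and $\alpha,\beta\ge1$ that violate (6). Then $\mathrm{Gap}(\alpha,\beta)$ is NP-hard in the continuous case. This holds for noise that is both monotone and resistance-convex. In fact, every nonzero noise function can be taken to be an explicit maximum of ratios of linear forms in the resistances.

The reduction uses the following published result.

*Lemma 6 (Guruswami and Lee [16]):* For all fixed integers $Q,q,\chi\ge2$, it is NP-hard to distinguish between the following cases for a $Qq$-uniform hypergraph.

1) The vertices have a $q$-coloring in which every edge contains each color at least $Q-1$ times.
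2) Every coloring of the vertices with $\chi$ colors has a monochromatic edge.

### B. Circuit Construction

Choose $k\ge2$ with $\alpha^{k-1}\beta<K_k$. By the definition of $K_k$ and continuity, there are rationals $p\in(0,1)$ and $\lambda>1$, with $\lambda^k\le\Lambda$, such that the numbers

$$\mu_1=1-p+p\lambda,\qquad\mu_k=1-p+p\lambda^k$$

satisfy $\alpha^{k-1}\beta\mu_1^k<\mu_k$. Let $q$ be the denominator of $p$. Choose $Q\ge2$ so large that $\mu=\mu_1+(\lambda-1)/Q$ satisfies

$$(\alpha\mu)^{k-1}<\frac{\mu_k}{\beta\mu_1}.\tag{10}$$

Put $m=Qq$, $\chi=q(k-1)$, and $\eta=(\lambda-1)/(\lambda^k-1)\in(0,1)$. Then

$$\eta Z^k+1-\eta=Z\quad\text{for }Z\in\{1,\lambda\},\qquad\eta\mu_k+1-\eta=\mu_1.\tag{11}$$

Take a hypergraph $(V,E)$ as in Lemma 6, and delete its isolated vertices.

Each resizable gate of the circuit has a *level* in $\{1,\dots,k\}$ and a *type* $(v,c)\in V\times\mathbb Z_q$. Its resistance ranges over $[1,\lambda^k]$, and its input capacitance equals its size. Wires are ideal. We also use *connectors*, which are fixed gates with zero delay and zero input capacitance. Among them are $C_k,\dots,C_1$.

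*Level 1.* There is one gate of each type. It has no load, and hence zero delay.

*Levels $j=2,\dots,k$.* Consider every edge $\{v_1,\dots,v_m\}\in E$, every $c\in\mathbb Z_q$, and every choice of level-$(j-1)$ gates $y_1,\dots,y_m$ with types $(v_1,c),\dots,(v_m,c)$. For each such choice, create a *row* of $m$ new level-$j$ gates $z_1,\dots,z_m$ with the same types. Place them in series from $C_j$ to $C_{j-1}$, with new connectors between consecutive gates. Let each $z_t$ also drive $y_t$. The delay of $z_t$ is then $x(z_t)/x(y_t)$.

The circuit input is $C_k$. The outputs are $C_1$ and the level-1 gates. Every type occurs at every level.

Let $R_j$ be the largest total delay of a row at level $j$. A path visits the levels in decreasing order and meets at most one row of each level. Conversely, the slowest rows of all levels form a path. Therefore

$$T=R_2+\dots+R_k.\tag{12}$$

Set $A_0=(k-1)m\mu$.

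*Noise.* All noise bounds are 1. The level-1 gate $y$ of type $(v,c)$ has noise

$$N_y=\max\ \frac{x(y)}{\eta\,x(g_c)+\dfrac{1-\eta}{q\mu_k}\displaystyle\sum_{c'\in\mathbb Z_q}x(g_{c'})}.\tag{13}$$

The maximum is over all choices of one level-$k$ gate $g_{c'}$ of type $(v,c')$ for each $c'\in\mathbb Z_q$. All other nets have zero noise. These functions are monotone, and they are resistance-convex by Lemma 2.

If level $j-1$ has $n_{j-1}$ gates, then level $j$ has at most $mq|E|\,n_{j-1}^m$ gates. The maximum in (13) has at most $n_k^q$ terms. Since $k$, $m$, and $q$ are constants, the construction takes polynomial time.

### C. Proof of Theorem 4

*Completeness.* Let $f:V\to\mathbb Z_q$ be a coloring as in case 1 of Lemma 6. Put

$$Z_{v,c}=\begin{cases}\lambda,&\text{if }c-f(v)\in\{0,\dots,pq-1\}\pmod q,\\1,&\text{otherwise.}\end{cases}$$

Give every level-$j$ gate of type $(v,c)$ the resistance $Z_{v,c}^{\,j}$.

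For each $v$, exactly $pq$ values of $c$ have $Z_{v,c}=\lambda$. Hence the sum in (13) equals $q\mu_k$. By (11), the denominator equals $Z_{v,c}=x(y)$. All noise bounds hold.

A gate of type $(v,c)$ in a row has delay $Z_{v,c}$. For a fixed $c$, exactly $(1-p)q$ colors $f(v)$ give $Z_{v,c}=1$, and each occurs at least $Q-1$ times in every edge. So the fraction of gates with delay $\lambda$ in any row is at most $p+1/Q$. It follows that $R_j\le m\mu$, and (12) gives $T\le A_0$. The instance is feasible.

*Soundness.* Suppose the hypergraph is in case 2, and suppose that an admissible vector has $T\le\alpha A_0$ and all noise values at most $\beta$. By (12), the arithmetic–geometric mean inequality, and (10),

$$\prod_{j=2}^k\frac{R_j}{m}\le(\alpha\mu)^{k-1}<\frac{\mu_k}{\beta\mu_1}.\tag{14}$$

Let $\xi_j(v,c)$ be the smallest resistance among the level-$j$ gates of type $(v,c)$. For each vertex $v$, choose $c=c(v)$ to maximize $\xi_k(v,c)$. In (13), take each $g_{c'}$ to have the smallest resistance of its type. The noise bound and (11) give

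$$\xi_1(v,c)\le\beta\Big(\eta+\frac{1-\eta}{\mu_k}\Big)\xi_k(v,c)=\frac{\beta\mu_1}{\mu_k}\,\xi_k(v,c).$$

Consequently,

$$\prod_{j=2}^k\frac{\xi_j(v,c)}{\xi_{j-1}(v,c)}\ge\frac{\mu_k}{\beta\mu_1}.$$

Comparison with (14) yields a level $j=j(v)$ for which

$$\frac{\xi_j(v,c(v))}{\xi_{j-1}(v,c(v))}>\frac{R_j}{m}.\tag{15}$$

The pairs $(c(v),j(v))$ color $V$ with at most $\chi$ colors. Some edge $\{v_1,\dots,v_m\}$ is therefore monochromatic, say with color $(c,j)$.

For each $t$, let $y_t$ be a gate that attains $\xi_{j-1}(v_t,c)$. The circuit contains a level-$j$ row $z_1,\dots,z_m$ that drives exactly these gates. By (15), its delay is

$$\sum_{t=1}^m\frac{x(z_t)}{x(y_t)}\ge\sum_{t=1}^m\frac{\xi_j(v_t,c)}{\xi_{j-1}(v_t,c)}>R_j.$$

This contradicts the definition of $R_j$. ■

*Corollary 4.1:* For continuous sizes and noise that is both monotone and resistance-convex, $\mathrm{Gap}(\alpha,1)$ is NP-hard for $1\le\alpha<K_2$, and $\mathrm{Gap}(1,\beta)$ is NP-hard for $1\le\beta<K_\infty$.

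In particular, unless P = NP, no refinement of the Lagrangian method of [5] solves (2) exactly in polynomial time. This holds for every fixed size range $\Lambda>1$, however narrow.

## VI. Numerical Values of the Bounds

If a pair $(\alpha,\beta)$ violates (6), then so does $((1+\delta)\alpha,(1+\delta)\beta)$ for small $\delta$. Theorems 3 and 4 are therefore complementary despite the numerical tolerance. For continuous sizes and resistance-convex noise, the threshold noise factor at delay factor $\alpha$ is

$$\beta^*(\alpha)=\sup_{k\ge1}\frac{K_k(\Lambda)}{\alpha^{k-1}}.$$

Table I lists the two ends of this curve. The entries are worst-case values computed from (5), not measurements.

TABLE I
THRESHOLDS FOR CONTINUOUS SIZES AND RESISTANCE-CONVEX NOISE

| Size range $\Lambda$ | Delay factor $K_2$ with noise bounds met | Noise factor $K_\infty$ with deadline met |
|---|---|---|
| 2 | 1.030 | 1.061 |
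| 4 | 1.125 | 1.264 |
| 8 | 1.295 | 1.667 |
| 16 | 1.563 | 2.394 |

## VII. Conclusion

For finite libraries and monotone noise, the least-fixpoint guarantee extends to explicit Elmore timing constraints with delay factor $d\Lambda/(d+\Lambda-1)$. For continuous sizes and resistance-convex noise, one convex program and a weighted-minimum rounding attain the tradeoff (6) to any accuracy. Neither guarantee can be improved in polynomial time unless P = NP.

The lower bounds treat the netlist and the noise functions as free input data, as the formulation of [5] does, and they use nets with many aggressors. They leave open whether bounded coupling degree, geometric restrictions on the layout, or one particular noise formula permits better factors.

## References

[1] J. P. Fishburn and A. E. Dunlop, "TILOS: A posynomial programming approach to transistor sizing," in *Proc. Int. Conf. Computer-Aided Design*, 1985, pp. 326–328.

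[2] C.-P. Chen, C. C. N. Chu, and D. F. Wong, "Fast and exact simultaneous gate and wire sizing by Lagrangian relaxation," *IEEE Trans. Comput.-Aided Des.*, vol. 18, no. 7, pp. 1014–1025, 1999.

[3] S. Daboul, N. Hähnle, S. Held, and U. Schorr, "Provably fast and near-optimum gate sizing," *IEEE Trans. Comput.-Aided Des.*, vol. 37, no. 12, 2018.

[4] W. N. Li, "Strongly NP-hard discrete gate-sizing problems," *IEEE Trans. Comput.-Aided Des.*, vol. 13, no. 8, 1994.

[5] D. Sinha and H. Zhou, "Gate-size optimization under timing constraints for coupling-noise reduction," *IEEE Trans. Comput.-Aided Des.*, vol. 25, no. 6, 2006.

[6] D. Sinha, H. Zhou, and C. C. N. Chu, "Optimal gate sizing for coupling-noise reduction," in *Proc. Int. Symp. Physical Design*, 2004, pp. 176–181.

[7] T. Xiao and M. Marek-Sadowska, "Crosstalk reduction by transistor sizing," in *Proc. Asia and South Pacific Design Automation Conf.*, 1999, pp. 137–140.

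[8] M. Hashimoto, M. Takahashi, and H. Onodera, "Crosstalk noise optimization by post-layout transistor sizing," in *Proc. Int. Symp. Physical Design*, 2002, pp. 126–130.

[9] M. R. Becer *et al.*, "Post-route gate sizing for crosstalk noise reduction," in *Proc. Design Automation Conf.*, 2003, pp. 954–957.

[10] I. H.-R. Jiang, Y.-W. Chang, and J.-Y. Jou, "Crosstalk-driven interconnect optimization by simultaneous gate and wire sizing," *IEEE Trans. Comput.-Aided Des.*, vol. 19, no. 9, pp. 999–1010, 2000.

[11] N. Hanchate and N. Ranganathan, "Simultaneous interconnect delay and crosstalk noise optimization through gate sizing using game theory," *IEEE Trans. Comput.*, vol. 55, no. 8, 2006.

[12] K.-M. Björk, P. O. Lindberg, and T. Westerlund, "Some convexifications in global optimization of problems containing signomial terms," *Comput. Chem. Eng.*, vol. 27, no. 5, 2003.

[13] J. M. Zamora and I. E. Grossmann, "A branch and contract algorithm for problems with concave univariate, bilinear and linear fractional terms," *J. Global Optim.*, vol. 14, pp. 217–249, 1999.

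[14] W. Specht, "Zur Theorie der elementaren Mittel," *Math. Z.*, vol. 74, pp. 91–98, 1960.

[15] L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2022.

[16] V. Guruswami and E. Lee, "Strong inapproximability results on balanced rainbow-colorable hypergraphs," *Combinatorica*, vol. 38, pp. 547–599, 2018; also ECCC Report TR14-043.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin, Germany: Springer, 1988.

[18] J. Cong, D. Z. Pan, and P. V. Srinivas, "Improved crosstalk modeling for noise constrained interconnect optimization," in *Proc. Asia and South Pacific Design Automation Conf.*, 2001, pp. 373–378.

[19] A. Vittal, L. H. Chen, M. Marek-Sadowska, K.-P. Wang, and S. Yang, "Crosstalk in VLSI interconnections," *IEEE Trans. Comput.-Aided Des.*, vol. 18, no. 12, 1999.

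[20] A. Devgan, "Efficient coupled noise estimation for on-chip interconnects," in *Proc. Int. Conf. Computer-Aided Design*, 1997, pp. 147–151.
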